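# Diversity sampling can regularize every sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Nyström landmarks are drawn from a Determinantal Point Process (DPP), the expected inverse of the kernel submatrix is a ridge-regularized inverse of the full kernel matrix. An individual sample can nevertheless be ill-conditioned or inaccurate. We construct a mixture of DPPs which keeps this identity, up to a factor $1\pm\varepsilon$ in the ridge parameter, and for which *every* sample is both well-conditioned and accurate in spectral norm. The bounds hold for all positive definite matrices, are expressed through ridge leverage scores, and contain no dimensional or logarithmic factor. Examples show that the DPP can miss both bounds by a factor of the order of the effective dimension, and that no distribution achieves them with $\varepsilon=0$.

## 1 Introduction

Let $K\succ0$ be the $n\times n$ Gram matrix of a kernel. For a set of landmarks $\mathcal C\subseteq[n]$, let $C$ consist of the corresponding columns of the identity $\mathbb I$, and put $K_{\mathcal{CC}}=C^\top KC$. The Nyström approximation is
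$$L(K,\mathcal C)=KCK_{\mathcal{CC}}^{-1}C^\top K .$$
Landmarks have two competing tasks. The error $K-L(K,\mathcal C)$ should be small, which favors adding points. The matrix $K_{\mathcal{CC}}$ should be well-conditioned, which favors removing points. Fanuel, Schreurs and Suykens [1] showed that diversity sampling reconciles these tasks on average. This paper reconciles them for each sample. Throughout, $\|\cdot\|$ is the spectral norm and eigenvalues are listed in decreasing order.

### 1.1 DPP sampling

For $t>0$, define the marginal kernel, the ridge leverage scores and the effective dimension by
$$P_t=K(K+t\mathbb I)^{-1},\qquad \ell_i(t)=(P_t)_{ii},\qquad d_{\rm eff}(K/t)=\operatorname{Tr}P_t,$$
and let $\Lambda_t=\operatorname{Diag}(\ell(t))$. The process $DPP_L(K/\alpha)$ selects $\mathcal C$ with probability proportional to $\det(K_{\mathcal{CC}}/\alpha)$. The main theorem of [1] states that
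$$\mathbb E[CK_{\mathcal{CC}}^{-1}C^\top]=(K+\alpha\mathbb I)^{-1},\qquad \mathbb E[CK_{\mathcal{CC}}C^\top]=\big(\Lambda_\alpha+\ell(\alpha)\ell(\alpha)^\top-P_\alpha\circ P_\alpha\big)\circ K. \tag{1}$$
These identities give average control of the small and the large eigenvalues of $K_{\mathcal{CC}}$, respectively. The first was also found in [2], and is equivalent to $\mathbb E[K-L(K,\mathcal C)]=\alpha P_\alpha$; see also [3]. Later work treats fixed-size DPPs [4], semi-parametric models [5], and minors and variances of determinantal projections [6]. These are all statements about moments.

For a single sample, the deviation bound of [1, Corollary 1] is of order $\sqrt n/\lambda_{\min}(K)$. One can also apply Markov's inequality to traces in (1). Write $\widehat K=\Lambda_\alpha^{-1/2}K\Lambda_\alpha^{-1/2}$ for the kernel matrix scaled by its leverage scores. Then, with probability at least $1/2$,
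$$\lambda_{\min}(\widehat K_{\mathcal{CC}})\ge\frac{\alpha}{4d_{\rm eff}(K/\alpha)},\qquad \|K-L(K,\mathcal C)\|\le4\alpha\, d_{\rm eff}(K/\alpha). \tag{2}$$
For the DPP, the two factors $d_{\rm eff}$ cannot be removed (Proposition 1).

### 1.2 Conditioning and accuracy

Each task is well understood separately. Spectral error $O(\alpha)$ is reached by leverage score sampling [7] and by randomly pivoted Cholesky [8]. Spectral sparsification reaches it with $O(1+d_{\rm eff})$ columns [9, 10]. These guarantees do not bound $\lambda_{\min}(K_{\mathcal{CC}})$ from below. Restricted invertibility [11] gives such a bound, but no spectral accuracy.

Strong rank-revealing factorizations [12] do both with exactly $k$ columns, losing a factor of order $k(n-k)$ on each side. Closest to our method are the Kadison–Singer selectors of Bownik and Londner [13] and Bownik [14], which produce well-conditioned subsystems that meet prescribed blocks of indices. We know of no earlier result giving dimension-free conditioning and spectral accuracy for the same landmarks of a general kernel matrix, even without the requirement (1).

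## 2 Main results: Almost sure regularization

A correlation matrix is a positive semidefinite matrix $\Xi=\mathbb I+M$ where $M$ has zero diagonal. For weights $w\ge0$ and $W=\operatorname{Diag}(w)$, define the *overlap*
$$\operatorname{ov}(\Xi,w)=\max\Big\{\|W^{1/2}MW^{1/2}\|,\ \max_i\sum_jM_{ij}^2w_j\Big\}.$$
If $0\preceq P\preceq\mathbb I$ has positive diagonal and $\Xi_{ij}=P_{ij}/\sqrt{P_{ii}P_{jj}}$, then
$$\operatorname{ov}(\Xi,w)\le\max_i\,w_i/P_{ii}. \tag{3}$$
Indeed, the off-diagonal part of $P$ has norm at most $1$, and $\sum_jP_{ij}^2\le P_{ii}$. We write $\Xi_t=\Lambda_t^{-1/2}P_t\Lambda_t^{-1/2}$.

**Theorem 1 (Implicit regularization of every sample).** *There are absolute constants $c\in(0,1)$ and $b>0$ with the following property. Let $K\succ0$ and $\varepsilon\in(0,1)$, and let $0<\alpha_-\le\alpha\le\alpha_+$ satisfy*
$$\operatorname{ov}\big(\Xi_{\alpha_-},\ell(\alpha)\big)\le c\varepsilon^3,\qquad \ell_i(\alpha_+)\le c\varepsilon\,\ell_i(\alpha)\ \text{ for all } i. \tag{4}$$
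*Then there is a finite mixture of DPPs such that*

(i) $\big(K+(1+\varepsilon)\alpha\mathbb I\big)^{-1}\preceq\mathbb E[CK_{\mathcal{CC}}^{-1}C^\top]\preceq\big(K+(1-\varepsilon)\alpha\mathbb I\big)^{-1}$,

*and every sample $\mathcal C$ satisfies*

(ii) $K_{\mathcal{CC}}\succeq\frac12\alpha_-\,C^\top\Lambda_{\alpha_-}C$,

(iii) $\lambda_j(\widehat K_{\mathcal{CC}})\le\frac b\varepsilon(\lambda_j(K)+\alpha)$ *for all* $j\le|\mathcal C|$,

(iv) $K-L(K,\mathcal C)\preceq4\alpha_+P_{\alpha_+}$,

(v) $|\mathcal C|\le\frac b\varepsilon(1+d_{\rm eff}(K/\alpha))$.

*For fixed $K$ and $\alpha$, these distributions converge to $DPP_L(K/\alpha)$ as $\varepsilon\to0$.*

Condition (4) selects the two scales $\alpha_\pm$, and it can be met for every $K$, $\alpha$ and $\varepsilon$. This is because $\Xi_t\to\mathbb I$ as $t\to0$ and $\ell(t)\to0$ as $t\to\infty$. Both identities in (1) are therefore the limiting case $\varepsilon\to0$. For fixed $\varepsilon$, the almost sure bound (iii) takes the place of the second identity.

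By (3), the first half of (4) holds whenever $\ell_i(\alpha)\le c\varepsilon^3\ell_i(\alpha_-)$ for all $i$. It is thus enough to move the ridge parameter until the leverage scores have changed by a constant factor.

The guarantees cost almost no landmarks on average. Since $|\mathcal C|=\operatorname{Tr}(KCK_{\mathcal{CC}}^{-1}C^\top)$, part (i) gives $\mathbb E|\mathcal C|\le d_{\rm eff}(K/\alpha)/(1-\varepsilon)$.

The sampler draws a well-conditioned *pool* $\mathcal F$, then an accurate *core* $\mathcal J\subseteq\mathcal F$, and finally a DPP constrained by $\mathcal J\subseteq\mathcal C\subseteq\mathcal F$. Conditioning passes to subsets and accuracy passes to supersets, so $\mathcal C$ has both. The pool and the core come from the following lemma, which is the main step.

**Lemma 1 (Well-conditioned sparsification).** *There are absolute constants $c_1\in(0,1)$ and $b_1>0$ with the following property. Let $v_1,\dots,v_n$ be nonzero vectors with $\sum_iv_iv_i^\top\preceq\mathbb I$, Gram matrix $\Gamma$, and $w_i=\|v_i\|^2$. Let $T\ge1$ be an integer and $\Xi$ a correlation matrix with $\operatorname{ov}(\Xi,w)\le c_1T^{-3}$. Then there is a finitely valued random matrix $\Omega=\operatorname{Diag}(\Omega_i)\succeq0$, with support $\mathcal F=\{i:\Omega_i>0\}$, such that always*

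(a) $\Xi_{\mathcal{FF}}\succeq\frac12\mathbb I$,

(b) $\|\sum_i(\Omega_i-1)v_iv_i^\top\|\le\frac12$,

(c) $\Omega_i\ge1/(b_1Tw_i)$ *for* $i\in\mathcal F$, *and* $|\mathcal F|\le b_1T(1+\sum_iw_i)$.

*Moreover,*

(d) $(1-\frac1T)\mathbb I\preceq\mathbb E\Omega\preceq\mathbb I$ *and* $\mathbb E[(\Omega-\mathbb I)\Gamma(\Omega-\mathbb I)]\preceq\frac3T\mathbb I$.

The only deep external input is a signing theorem of Bownik [15], stated in the appendix, which extends [16, 17]. The sampler uses polynomially many such signings, standard matrix operations and one DPP draw. For rational inputs, the signings can be computed in polynomial time by [18, Theorem 1.1], which builds on [19]. We do not analyze finite precision or optimize constants.

### 2.1 Nyström approximation

Part (i) preserves the expected error formula of [1]:
$$(1-\varepsilon)\alpha P_\alpha\preceq\mathbb E[K-L(K,\mathcal C)]\preceq(1+\varepsilon)\alpha P_\alpha .$$
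When the leverage scores decay at a polynomial rate in $t$, the upper bound holds for every sample up to a constant, and both factors $d_{\rm eff}$ in (2) disappear.

**Corollary 1 (Constant-factor bounds).** *Suppose that $\ell_i(qt)\le\ell_i(t)/2$ for all $i$ and all $t\ge t_0$, where $q>1$. Let $\rho=q^{\lceil\log_2(1/(c\varepsilon^3))\rceil}$ and $\alpha\ge\rho t_0$. Then there is a distribution satisfying (i) and (v) for which every sample obeys*
$$\frac{\alpha}{2\rho}\,\mathbb I\preceq\widehat K_{\mathcal{CC}}\preceq\frac b\varepsilon(\|K\|+\alpha)\,\mathbb I,\qquad K-L(K,\mathcal C)\preceq4\rho\,\alpha P_\alpha .$$

Up to a constant, the scaled submatrix thus obeys the condition number bound $1+\|K\|/\alpha$ of an explicit ridge, although no ridge is added.

For example, let $\lambda_j(K)\asymp nj^{-p}$ with $p>1$, and suppose $\ell_i(t)\asymp d_{\rm eff}(K/t)/n$. The latter is automatic if $K$ is invariant under a transitive permutation group. For $t\ge n^{1-p}$ we have $d_{\rm eff}(K/t)\asymp\min\{(n/t)^{1/p},n/t\}$, so $q$ can be chosen independently of $n$. Take $\varepsilon=1/2$ and $\alpha=\lambda_k(K)$, with $k$ below a small multiple of $n$. Then every sample has
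$$|\mathcal C|\lesssim k,\qquad \|K-L(K,\mathcal C)\|\lesssim\lambda_k(K),\qquad \lambda_{\min}(K_{\mathcal{CC}})\gtrsim\tfrac kn\lambda_k(K),$$
and $K_{\mathcal{CC}}$ has condition number $O(k^p)$.

### 2.2 Kernel Ridge Regression

Let $y$ be a fixed vector $z$ plus independent $\mathcal N(0,\sigma^2)$ noise. For $A\succeq0$ and $\gamma>0$, let $\mathcal R(A)=\mathbb E\|A(A+n\gamma\mathbb I)^{-1}y-z\|^2$.

**Corollary 2 (Risk bound for every sample).** *In Theorem 1, every sample satisfies*
$$\sqrt{\mathcal R(L(K,\mathcal C))/\mathcal R(K)}\le1+\frac{4\alpha_+}{n\gamma}.$$

In comparison, [1, Theorem 3] bounds the expectation of this ratio under the DPP by $1+\alpha d_{\rm eff}(K/\alpha)/(n\gamma)$.

## 3 Examples and limits

Theorem 1 modifies the DPP, allows an error $\varepsilon$, and uses two auxiliary scales. None of these features can be dropped.

**Proposition 1 (The DPP loses the effective dimension).** *Fix $\varepsilon\in(0,1)$. There are numbers $1=\alpha_-\le\alpha\le\alpha_+$ such that, for each integer $m\ge1$, some $K$ satisfies (4) with $d_{\rm eff}(K/\alpha)\asymp m$ and has the following two properties.*

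- *Theorem 1 gives $\lambda_{\min}(K_{\mathcal{CC}})\ge1/6$ and $\|K-L(K,\mathcal C)\|\le4\alpha_+$ for every sample.*
- *Under $DPP_L(K/\alpha)$, with probability at least $1/2$, both $\lambda_{\min}(K_{\mathcal{CC}})\le1/m$ and $\|K-L(K,\mathcal C)\|\ge m$.*

**Proposition 2 (The exact identity cannot be kept).** *There are instances with arbitrarily small overlap in which no distribution satisfies both (ii) and the first identity in (1). Moreover, for $\varepsilon\le1/2$, the bound $c\varepsilon^3$ in (4) cannot be replaced by $2\varepsilon$.*

**Proposition 3 (One scale is not enough).** *For each $n\ge2$ there are $K$ and $\alpha$ such that every subset satisfies $\lambda_{\min}(\widehat K_{\mathcal{CC}})\le8\alpha/\sqrt n$ or $\|K-L(K,\mathcal C)\|\ge\sqrt n\,\alpha$.*

## 4 Conclusions

The implicit ridge of diversity sampling is compatible, to any prescribed precision, with dimension-free conditioning and accuracy of every sample. Two limitations remain. The best exponent of $\varepsilon$ in the overlap condition lies between $1$ and $3$, and we do not determine it. Also, when the leverage scores vary very slowly, as for Gaussian kernels in low dimension, the scales $\alpha_\pm$ may be far from $\alpha$. The constant-probability bounds (2) can then be numerically better.

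## Appendix: Proofs

### Proof of Theorem 1

Put $c=\min\{c_1/15^3,\,1/(6b_1)\}$, $b=23b_1$ and $T=\lceil14/\varepsilon\rceil\le15/\varepsilon$. For diagonal $D\succeq0$, define
$$G_t(D)=D^{1/2}(D^{1/2}KD^{1/2}+t\mathbb I)^{-1}D^{1/2}.$$
Then $G_t(\mathbb I)=(K+t\mathbb I)^{-1}$, and the Woodbury formula gives
$$K-KG_t(D)K=t(tK^{-1}+D)^{-1}. \tag{5}$$

**The pool.** Apply Lemma 1 to $\Xi_{\alpha_-}$ and $v_i=P_\alpha^{1/2}e_i$, so that $\Gamma=P_\alpha$ and $w=\ell(\alpha)$. This gives $\Omega$ and $\mathcal F$. Put $\Delta=\Omega-\mathbb I$ and $Q_t=(tK^{-1}+\Omega)^{-1}$.

We have $P_t^{-1}=tK^{-1}+\mathbb I$ and $Q_t^{-1}=P_t^{-1}+\Delta$. Property (b) says $\pm\Delta\preceq\frac12P_\alpha^{-1}$. Hence
$$\tfrac23P_t\preceq Q_t\preceq2P_t\qquad(t\ge\alpha). \tag{6}$$
Take expectations in the identity $Q_t=P_t-P_t\Delta P_t+P_t\Delta Q_t\Delta P_t$. Since $\mathbb E\Delta\preceq0$, we get $\mathbb EQ_t\succeq P_t$ for all $t>0$. At $t=\alpha$, (d) and (6) give
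$$\mathbb EQ_\alpha\preceq P_\alpha+\tfrac7TP_\alpha^2\preceq\big(P_\alpha^{-1}-\tfrac\varepsilon2\mathbb I\big)^{-1}.$$
Thus $\alpha\,\mathbb EQ_\alpha\preceq\alpha'P_{\alpha'}$, where $\alpha'=\alpha/(1-\varepsilon/2)\le(1+\varepsilon)\alpha$. By (5),
$$\mathbb EG_t(\Omega)\preceq(K+t\mathbb I)^{-1}\quad(t>0),\qquad \mathbb EG_\alpha(\Omega)\succeq(K+(1+\varepsilon)\alpha\mathbb I)^{-1}. \tag{7}$$

**The core.** Condition on $\Omega$. Let $\widetilde K=\Omega^{1/2}K\Omega^{1/2}$ and
$$\widetilde P_t=\widetilde K(\widetilde K+t\mathbb I)^{-1}=\Omega^{1/2}Q_t\Omega^{1/2},$$
with diagonal $\tilde\ell(t)$. By (4) and (6), $0<\tilde\ell_i(\alpha_+)\le3c\varepsilon\,\tilde\ell_i(\alpha)$ for $i\in\mathcal F$.

Apply Lemma 1 again, on the index set $\mathcal F$ and with $1$ in place of $T$. Use the vectors $\sqrt{\Omega_i}\,Q_{\alpha_+}^{1/2}e_i$ and the correlation matrix of $(\widetilde P_\alpha)_{\mathcal{FF}}$. The squared norms of these vectors are $\tilde\ell_i(\alpha_+)$, and their outer products sum to $Q_{\alpha_+}^{1/2}\Omega Q_{\alpha_+}^{1/2}\preceq\mathbb I$. By (3), the overlap is at most $3c\varepsilon\le c_1$.

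We obtain weights $\Omega'$, extended by zero outside $\mathcal F$, with support $\mathcal J\subseteq\mathcal F$ and sampling matrix $J$. If $\mathcal F$ is empty, so is $\mathcal J$. By (c), (d) and Markov's inequality, $\Pr(i\in\mathcal J\mid\Omega)\le b_1\tilde\ell_i(\alpha_+)\le\frac\varepsilon2\tilde\ell_i(\alpha)$. Together with (a), this yields
$$\mathbb E\big[J(J^\top\widetilde P_\alpha J)^{-1}J^\top\mid\Omega\big]\preceq\varepsilon\mathbb I. \tag{8}$$
Property (b) and (6) give
$$\alpha_+K^{-1}+\Omega\Omega'\succeq\tfrac12Q_{\alpha_+}^{-1}\succeq\tfrac14P_{\alpha_+}^{-1}. \tag{9}$$

**The sample.** Draw $\mathcal C$ from $DPP_L(\widetilde K/\alpha)$ conditioned on $\mathcal J\subseteq\mathcal C$. This conditional law is again determinantal, and $\mathcal J\subseteq\mathcal C\subseteq\mathcal F$.

*Part (i).* For diagonal $D$ we have $\det(A+D)=\sum_{\mathcal C}\det(A_{\mathcal{CC}})\prod_{i\notin\mathcal C}D_{ii}$. Work on $\mathcal F$, with $A=\widetilde K_{\mathcal{FF}}$ and $D_{ii}=\alpha1_{i\notin\mathcal J}$. The summands are then proportional to the conditional probabilities of $\mathcal C$. Differentiating in $A$, and using $CK_{\mathcal{CC}}^{-1}C^\top=\Omega^{1/2}C\widetilde K_{\mathcal{CC}}^{-1}C^\top\Omega^{1/2}$, gives the conditional form of (1):
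$$\mathbb E[CK_{\mathcal{CC}}^{-1}C^\top\mid\Omega,\mathcal J]=\Omega^{1/2}(H-\alpha JJ^\top)^{-1}\Omega^{1/2},\qquad H=\widetilde K+\alpha\mathbb I .$$
Since $\mathbb I-\alpha H^{-1}=\widetilde P_\alpha$, the Woodbury formula reads
$$(H-\alpha JJ^\top)^{-1}=H^{-1}+\alpha H^{-1}J(J^\top\widetilde P_\alpha J)^{-1}J^\top H^{-1}.$$
By (8), the expectation of this matrix given $\Omega$ lies between $H^{-1}$ and $H^{-1}+\varepsilon\alpha H^{-2}\preceq(H-\varepsilon\alpha\mathbb I)^{-1}$. Therefore
$$G_\alpha(\Omega)\preceq\mathbb E[CK_{\mathcal{CC}}^{-1}C^\top\mid\Omega]\preceq G_{(1-\varepsilon)\alpha}(\Omega),$$
and (7) proves (i).

*Part (ii).* We have $K\succeq\alpha_-P_{\alpha_-}=\alpha_-\Lambda_{\alpha_-}^{1/2}\Xi_{\alpha_-}\Lambda_{\alpha_-}^{1/2}$. Restrict to $\mathcal C\subseteq\mathcal F$ and use (a) for the pool.

*Parts (iii) and (v).* The size bound follows from (c) for the pool. Properties (c) and (b) also give $\Lambda_\alpha^{-1}CC^\top\preceq b_1T\Omega\preceq b_1T(\frac32\mathbb I+\frac\alpha2K^{-1})$. The eigenvalues of $\widehat K_{\mathcal{CC}}$ are the nonzero eigenvalues of
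$$K^{1/2}\Lambda_\alpha^{-1}CC^\top K^{1/2}\preceq\tfrac32b_1T(K+\alpha\mathbb I),$$
which proves (iii).

*Part (iv).* Since $\Omega\Omega'$ has support $\mathcal J\subseteq\mathcal C$,
$$G_{\alpha_+}(\Omega\Omega')\preceq JK_{\mathcal{JJ}}^{-1}J^\top\preceq CK_{\mathcal{CC}}^{-1}C^\top .$$
By (5) and (9), $K-L(K,\mathcal C)\preceq\alpha_+(\alpha_+K^{-1}+\Omega\Omega')^{-1}\preceq4\alpha_+P_{\alpha_+}$.

*The limit.* The diagonal of (d) gives $\mathbb E(\Omega_i-1)^2\le3/(T\ell_i(\alpha))$, so $\Omega\to\mathbb I$ in probability as $\varepsilon\to0$. Also $\Pr(\mathcal J\ne\emptyset)\le n\varepsilon$. When $\mathcal J$ is empty, the conditional law is $DPP_L(\widetilde K/\alpha)$, which is continuous in $\Omega$. ∎

### Tools for Lemma 1

We use the following consequence of [15, Theorem 1.2]. It is (1.3)–(1.4) of that paper, rescaled, with all coefficients equal to $1/2$.

**Signing theorem (Bownik).** *If finitely many matrices $A_i\succeq0$ satisfy $\sum_iA_i\preceq\mu\mathbb I$ and $\operatorname{Tr}A_i\le\nu$, then there are signs $s_i$ with $\|\sum_is_iA_i\|\le4\sqrt{\mu\nu}$.*

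The next lemma combines it with the classical digit-by-digit rounding of [20]. Iterated Kadison–Singer halving also appears in [21]. Given probabilities $p_i$, say that a family $B_i\succeq0$ has *size* $\beta$ if $\sum_ip_iB_i\preceq\beta\mathbb I$ and $\operatorname{Tr}B_i\le\beta$ for all $i$.

**Lemma 2 (Rounding).** *Let $0<\eta\le1/8$, $\delta=\delta(\eta)=(\eta/30)^2$ and $p_i\in(0,1]$. Let a main family $A_i\succeq0$ satisfy $\sum_ip_iA_i\preceq\frac32\mathbb I$, with $\operatorname{Tr}A_i\le\delta$ whenever $p_i<1$. Let three auxiliary families $B_i^{(k)}$ have sizes $\beta_k>0$. Then there is a random set $U$ with $\Pr(i\in U)=p_i$ such that always*
$$\Big\|\sum_{i\in U}A_i-\sum_ip_iA_i\Big\|\le\eta,\qquad\sum_{i\in U}B_i^{(k)}\preceq\frac{\beta_k}\delta\,\mathbb I\quad(k=1,2,3).$$

*Proof.* Let $A_i'=A_i\oplus\bigoplus_k\delta B_i^{(k)}/\beta_k$. Coordinates with $p_i=1$ will never move, and the others have $\operatorname{Tr}A_i'\le4\delta$. Choose $h$ with $2^h$ at least the number of indices. Round each $p_i$ without bias to a neighboring multiple $z_i$ of $2^{-h}$. This changes $\sum_ip_iA_i'$ by at most $4\delta$ in norm.

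For $j=h,\dots,1$, consider the indices for which $z_i$ is an odd multiple of $2^{-j}$. As long as $\sum_iz_iA_i'\preceq2\mathbb I$, their matrices $2^{-j}A_i'$ sum to at most $2\mathbb I$. Take signs $s_i$ from the signing theorem, multiply them all by one fair random sign, and add $2^{-j}s_i$ to $z_i$.

This step preserves expectations and makes all coordinates multiples of $2^{1-j}$ in $[0,1]$. It changes $\sum_iz_iA_i'$ by at most $4\sqrt{8\delta2^{-j}}$. The accumulated error is at most $4\delta+28\sqrt\delta\le\eta$, which also maintains the bound $2\mathbb I$.

The final $z$ is the indicator of $U$. The main block gives the first claim. Each auxiliary block sums to at most $(\delta+\eta)\mathbb I\preceq\mathbb I$, which gives the second. ∎

We also need the paving theorem of [16]. We recall its reduction to signings, using the local search of [22], so that the sampler needs no other subroutine.

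**Lemma 3 (Paving).** *For each $\beta>0$ there is an integer $r(\beta)$ such that the indices of any symmetric zero-diagonal $M$ with $\|M\|\le\beta$ can be split into $r(\beta)$ possibly empty classes $S$ with $\|M_{SS}\|\le1/4$.*

*Proof.* Split the indices into $k$ groups. If $\sum_jM_{ij}^2$ over the group of $i$ exceeds $2\beta^2/k$, move $i$ to a group where this sum is at most $\beta^2/k$. Each move lowers the total over pairs within groups by at least $\beta^2/k$, so the process ends.

In a final group $G$, the columns $z_i$ of $M_{GG}$ satisfy $\|z_i\|^2\le2\beta^2/k$ and $\sum_iz_iz_i^\top\preceq\beta^2\mathbb I$. Halve $G$ recursively $h$ times by the signing theorem. Each resulting class has
$$\|M_{SS}\|^2\le\Big\|\sum_{i\in S}z_iz_i^\top\Big\|\le\beta^2\big(2^{-h}+4\sqrt{2/k}\big).$$
This is at most $1/16$ for suitable $h$ and $k$ depending only on $\beta$. ∎

### Proof of Lemma 1

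Write $\Xi=\mathbb I+M$, $W=\operatorname{Diag}(w)$ and $d=\sum_iw_i$. Fix, in this order, the absolute constants
$$\delta_1=\delta(\tfrac18),\quad r=r(3/\delta_1),\quad\delta_2=\delta(\tfrac1{8r}),\quad a=\frac{10}{\delta_1^2},\quad c_1=\frac{\delta_2^3}{512ar^2},\quad b_1=\frac r{\delta_1\delta_2^2}.$$
Then set
$$\theta=\frac{c_1}{T^3},\qquad\tau=\frac{\delta_2}{64rT},\qquad\zeta=\frac{2aT\theta}{\delta_2}=\frac{\tau\delta_2}{4rT}.$$

**Step 1: independent candidate sets.** Let $p_i=\min\{1,w_i/\theta\}$, $V_i=v_iv_i^\top/p_i$ and $\bar w_i=\operatorname{Tr}V_i=\max\{w_i,\theta\}\le1$. Apply Lemma 2 with $\eta=1/8$ and main family $V_i$, whose trace is $\theta\le\delta_1$ when $p_i<1$. Use the following auxiliary families.

- The matrices $\xi_i\xi_i^\top$, with $\xi_i=\Xi^{1/2}e_i$, have size $2$. Indeed, $p_i\le\min\{1,w_i/\theta\}$ and $\|W^{1/2}MW^{1/2}\|\le\theta$.
- The matrices $m_im_i^\top$, with $m_i=W^{1/2}Me_i$, have size $\theta$. Indeed, $\|m_i\|^2\le\theta$ and $\sum_ip_im_im_i^\top\preceq\theta^{-1}(W^{1/2}MW^{1/2})^2$.
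- The scalars $\bar w_i$ have size $1+d$.

Draw $T$ independent sets $U_1,\dots,U_T$ from the resulting law. The first auxiliary family gives $\|\Xi_{U_uU_{u'}}\|\le2/\delta_1$, hence $\|M_{U_uU_{u'}}\|\le3/\delta_1$, for all $u,u'$. We claim that
$$\big\|M_{U_uU_{u'}}\operatorname{Diag}(\bar w_{U_{u'}})^{1/2}\big\|^2\le9\theta/\delta_1^2+\theta/\delta_1\le a\theta. \tag{10}$$
To see this, split the columns. Those with $w_j<\theta$ have $\bar w_j=\theta$ and contribute the first term. The others have $\bar w_j=w_j$ and contribute at most $\|\sum_{i\in U_u}m_im_i^\top\|\le\theta/\delta_1$.

Let $\mathcal U$ be the disjoint union of the $U_u$. If $x,y\in\mathcal U$ are copies of $i,j$, write $M_{xy}=M_{ij}$, $V_x=V_i$ and $\bar w_x=\bar w_i$. Set $\pi_x=\min\{1,\bar w_x/\delta_2\}$. From (10) and the main family,
$$\sum_{y\in U_u}M_{xy}^2\bar w_y\le a\theta\quad(x\in\mathcal U),\qquad\sum_{y\in U_u}V_y\preceq\tfrac98\mathbb I. \tag{11}$$
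By Lemma 3, split each $U_u$ into $r$ classes $S$ with $\|M_{SS}\|\le1/4$.

**Step 2: sequential acceptance.** Process the $rT$ classes one at a time, first those of $U_1$, then those of $U_2$, and so on. For $x$ in the current class, define $g_x\in\mathbb R^{\mathcal U}$ by $(g_x)_y=M_{yx}$ if $y$ was accepted in an earlier class, and $(g_x)_y=0$ otherwise. Call $x$ *blocked* if $\|g_x\|^2>\tau$.

Apply Lemma 2 to the unblocked elements of the class, with probabilities $\pi_x$, accuracy $\eta=1/(8r)$ and main family $V_x/\pi_x$. This family is admissible by (11) and the definition of $\pi_x$. Use the following auxiliary families.

- The matrices $g_xg_x^\top$ have size $\tau$. The trace bound holds because $x$ is unblocked. Summing (10) over the $T$ blocks of rows gives $\|\sum_x\pi_xg_xg_x^\top\|\le Ta\theta/\delta_2\le\tau$.
- The matrices $N_x=\sum_{y\in\mathcal U}M_{xy}^2V_y$, which measure how much $x$ can block, have size $\zeta$. Indeed, (11) gives $\operatorname{Tr}N_x\le Ta\theta$ and $\sum_x\pi_xN_x\preceq(a\theta/\delta_2)\frac98T\,\mathbb I$.
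- The scalars $1$ have size $(1+d)/(\delta_1\delta_2)$, because $\sum_{x\in U_u}\bar w_x\le(1+d)/\delta_1$.

Accept the selected elements. Let $\mathcal A$ be the set of all elements accepted by the end. Summing the conclusions of Lemma 2 over the classes gives
$$\sum_{x\in\mathcal A}g_xg_x^\top\preceq\frac1{64}\mathbb I,\qquad\sum_{x\in\mathcal A}N_x\preceq\frac\tau4\mathbb I,\qquad|\mathcal A|\le b_1T(1+d). \tag{12}$$

**Step 3: weights.** For each $u$, define a diagonal matrix $D_u$. Its $i$th entry is $1/(p_i\pi_x)$ if $U_u$ contains an accepted copy $x$ of $i$. It is $1/p_i$ if $U_u$ contains a blocked copy of $i$, and $0$ otherwise. Write
$$\bar D=\frac1T\sum_uD_u=\Omega+Z,$$
where $\Omega$ collects the accepted terms and $Z$ the blocked terms. We now verify (a)–(d) for $\Omega$.

*Property (a).* Order $\mathcal A$ by classes and write $M_{\mathcal{AA}}=M_0+Y+Y^\top$, with $M_0$ block diagonal and $Y$ strictly block upper triangular. Paving gives $\|M_0\|\le1/4$. The columns of $Y$ are the vectors $g_x$, so $\|Y\|\le1/8$ by (12). Hence $\|M_{\mathcal{AA}}\|\le1/2$. Choosing one accepted copy of each $i\in\mathcal F$ exhibits $M_{\mathcal{FF}}$ as a principal submatrix of $M_{\mathcal{AA}}$. This proves (a).

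*Property (b).* For diagonal $D$, let $\mathcal V(D)=\sum_iD_{ii}v_iv_i^\top$. Step 1 and the $r$ roundings within $U_u$ give
$$\|\mathcal V(D_u-\mathbb I)\|\le\tfrac18+r\cdot\tfrac1{8r}=\tfrac14. \tag{13}$$
Every blocked $y$ satisfies $\sum_{x\in\mathcal A}M_{xy}^2>\tau$. Therefore, by (12),
$$\mathcal V(Z)=\frac1T\sum_{y\text{ blocked}}V_y\preceq\frac1{T\tau}\sum_{x\in\mathcal A}N_x\preceq\frac1{4T}\mathbb I. \tag{14}$$
Since $\Omega=\bar D-Z$, the bounds (13) and (14) prove (b).

*Property (c).* An accepted copy $x$ of $i$ gives $\Omega_iw_i\ge\bar w_x/(T\pi_x)\ge\delta_2/T\ge1/(b_1T)$. The size bound is in (12).

*Property (d).* Condition on $U_1,\dots,U_T$ and on all classes preceding that of a copy $x\in U_u$ of $i$. Whether or not $x$ is blocked, the conditional mean of $(D_u)_{ii}$ is $1/p_i$. Hence
$$\mathbb E[D_u\mid U_1,\dots,U_T,D_1,\dots,D_{u-1}]=D_u^0:=\operatorname{Diag}(1_{i\in U_u}/p_i).$$
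The $D_u^0$ are independent with mean $\mathbb I$, so $\mathbb ED_u=\mathbb I$. For $u<u'$, conditioning twice gives
$$\mathbb E[(D_u-\mathbb I)\Gamma(D_{u'}-\mathbb I)]=\mathbb E[(D_u^0-\mathbb I)\Gamma(D_{u'}^0-\mathbb I)]=0. \tag{15}$$

Given $\mathcal U$, each $x$ is accepted with probability at most $\pi_x$. By Markov's inequality and (11),
$$\Pr(y\text{ blocked}\mid\mathcal U)\le\frac1\tau\sum_{x\in\mathcal U}M_{xy}^2\pi_x\le\frac{Ta\theta}{\tau\delta_2}\le\frac1T.$$
Thus $0\preceq\mathbb EZ\preceq\mathbb I/T$, which proves the first half of (d).

Finally, $D\Gamma D\preceq\|D^{1/2}\Gamma D^{1/2}\|\,D=\|\mathcal V(D)\|\,D$ for every diagonal $D\succeq0$. With (13)–(15), this gives
$$\mathbb E[(\bar D-\mathbb I)\Gamma(\bar D-\mathbb I)]\preceq\frac1{T^2}\sum_u\mathbb E[D_u\Gamma D_u]\preceq\frac5{4T}\mathbb I,\qquad\mathbb E[Z\Gamma Z]\preceq\frac1{4T}\mathbb I.$$
The second half of (d) follows from
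$$(\Omega-\mathbb I)\Gamma(\Omega-\mathbb I)\preceq2(\bar D-\mathbb I)\Gamma(\bar D-\mathbb I)+2Z\Gamma Z.\qquad∎$$

### Proof of Corollary 1

Take $\alpha_-=\alpha/\rho$ and $\alpha_+=\rho\alpha$. Iterating the hypothesis and using (3) gives (4). Now apply Theorem 1, noting that $\Lambda_{\alpha_-}\succeq\Lambda_\alpha$ and $P_{\alpha_+}\preceq P_\alpha$. ∎

### Proof of Corollary 2

We use the bias–variance argument of [1], with the spectral norm in place of the trace. Let $L=L(K,\mathcal C)$ and $t=n\gamma$. Then
$$\mathcal R(A)=t^2\|(A+t\mathbb I)^{-1}z\|^2+\sigma^2\operatorname{Tr}[A^2(A+t\mathbb I)^{-2}].$$
Since $0\preceq L\preceq K$, the second term is no larger for $L$ than for $K$. For the first term, write
$$(L+t\mathbb I)^{-1}=\big[\mathbb I+(L+t\mathbb I)^{-1}(K-L)\big](K+t\mathbb I)^{-1}.$$
By (iv), the bracket has norm at most $1+4\alpha_+/t$. ∎

### Proof of Proposition 1

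Let $\alpha=6/(c\varepsilon^3)$, $\alpha_+=6\alpha/(c\varepsilon)$ and $N=\lceil\alpha_+\rceil$. For an integer $h$ chosen below, let $K$ be block diagonal with $hm$ copies of each of
$$B_1=\begin{pmatrix}1&1-1/m\\1-1/m&1\end{pmatrix},\qquad B_2=\mathbb I_N+\frac mN\mathbf 1\mathbf 1^\top .$$
For $1\le t\le N$, the leverage scores of $B_1$ lie in $[\frac1{2+t},\frac1t]$, and those of $B_2$ lie in $[\frac1{1+t},\frac1t+\frac1N]$. All therefore lie in $[\frac1{3t},\frac2t]$. This gives (4), $d_{\rm eff}(K/\alpha)\asymp m$, and the first claim.

Under the DPP, the blocks are independent. A copy of $B_1$ is fully selected with probability at least $1/(m(1+\alpha)^2)$, and then $\lambda_{\min}(K_{\mathcal{CC}})\le1/m$. A copy of $B_2$ is missed with probability $1/\det(\mathbb I+B_2/\alpha)\ge2^{-N}/m$, and then the error is at least $m$. For $h$ large enough, depending only on $\varepsilon$, both events occur somewhere with probability at least $1/2$. ∎

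### Proof of Proposition 2

Let $K=\begin{pmatrix}1&s\\s&1\end{pmatrix}$ with $5/6<s<1$, and let $\alpha_-=1\le\alpha$. The overlap is at most $\ell_1(\alpha)\le1/\alpha$.

Since $\ell_i(1)\ge1/3$ and $\lambda_{\min}(K)<1/6$, property (ii) forbids selecting both points. Then $\mathbb E[CK_{\mathcal{CC}}^{-1}C^\top]$ is diagonal, so its quadratic form takes the same value on $(1,1)$ and $(1,-1)$. Thus (i) requires
$$\frac1{1-s+(1+\varepsilon)\alpha}\le\frac1{1+s+(1-\varepsilon)\alpha},\qquad\text{that is,}\qquad\varepsilon\alpha\ge s .$$
This fails for $\varepsilon=0$ and every $\alpha$. It also fails for $\alpha=1/(2\varepsilon)$, where the overlap is at most $2\varepsilon$. ∎

### Proof of Proposition 3

Take $K=(1+\frac1n)\mathbb I-\frac1n\mathbf 1\mathbf 1^\top$ and $\alpha=n^{-1/2}$. The scores $\ell_i(\alpha)$ are all equal and at least $1/4$.

If $|\mathcal C|\le n-2$, the error is at least $\lambda_{n-1}(K)\ge1=\sqrt n\,\alpha$. Otherwise $\lambda_{\min}(K_{\mathcal{CC}})=1+\frac1n-\frac{|\mathcal C|}n\le\frac2n$, so $\lambda_{\min}(\widehat K_{\mathcal{CC}})\le8\alpha/\sqrt n$. ∎
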